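# The Cone of Flow Matrices: The Membership Problem, Graph by Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed acyclic graph $G$ with $n$ arcs and $N$ source–sink paths, and the cone $\mathcal K(G)$ generated by the matrices $\mathbf 1_P\mathbf 1_P^T$ of these paths. Sagnol, Blanco and Sauvage proved that membership in this cone is NP-complete when $G$ ranges over all acyclic graphs. We show that each individual graph is hard, to an extent determined by $N$. There is an absolute constant $c>0$ such that, for every $G$, the 3-colourability of a graph with at most $c\log N$ edges reduces in polynomial time to one membership query for $\mathcal K(G)$. This yields a dichotomy under the nonuniform exponential time hypothesis, assumed at all large input sizes: on an arbitrary class of acyclic graphs, membership is decidable in polynomial time if and only if the number of paths is polynomially bounded. We also prove two unconditional results on descriptions of the cone. We determine, for every $G$, the exact level at which its tensor-based hierarchy converges, and we show that the polytope of unit flow matrices has extension complexity between $N^{0.18}$ and $N$ whenever $N\ge2$.

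**Keywords** Flows in graphs, Membership problem, Exponential time hypothesis, Extended formulations

## 1 Introduction

We write $\mathcal S_n$ for the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{trace}AB$ and Frobenius norm $\|\cdot\|_F$. The notation $X\succeq0$ means that $X$ is positive semidefinite. The *correlation polytope* is
$$\mathrm{COR}(m)=\operatorname{conv}\{\boldsymbol y\boldsymbol y^T:\boldsymbol y\in\{0,1\}^m\}.$$

The graph $G=(V,E)$ is always a *proper DAG*: it is directed and acyclic, it has a source $s$ and a sink $t\neq s$, and each vertex and each arc lies on an $(s,t)$-path. Parallel arcs are allowed. We let $n=|E|$, we denote the set of $(s,t)$-paths by $\mathcal P$, and we put $N=|\mathcal P|\le 2^n$. A *path* with unspecified ends is an element $P$ of $\mathcal P$, and $\mathbf 1_P\in\{0,1\}^n$ is its incidence vector. The incidence vector of the arcs leaving $s$ is $\boldsymbol\alpha$, so $\boldsymbol\alpha^T\mathbf 1_P=1$ for every path.

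For vertices $u,v$, let $N(u,v)$ be the number of $(u,v)$-paths, with $N(u,u)=1$, and let $G[u,v]$ be the union of these paths. The numbers $N(u,v)$ can be computed in polynomial time by dynamic programming.

Sagnol, Blanco and Sauvage [SBS17] introduced the *cone of flow matrices* and its section by the flows of unit value:
$$\mathcal K=\mathcal K(G)=\operatorname{cone}\{\mathbf 1_P\mathbf 1_P^T:P\in\mathcal P\},\qquad \mathcal K(1)=\operatorname{conv}\{\mathbf 1_P\mathbf 1_P^T:P\in\mathcal P\}.$$
An entry of a flow matrix records how much flow uses two given arcs together. Their main theorem [SBS17, Theorem 3.5] states that it is NP-complete to decide, given $G$ and $X$, whether $X\in\mathcal K(G)$.

That theorem concerns the worst graphs, whereas an application usually comes with its own network. If the network has few paths, membership is decided by a small linear program with one variable per path. This paper asks whether any other property of the network can make the problem easy. Under an exponential time hypothesis, the answer is no.

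**Related work** The proof in [SBS17] is a Turing reduction through the dual cone. It starts from the hardness of the quadratic shortest path problem (QSPP) [RCH+18]. For a chain of $m$ pairs of parallel arcs, $\mathcal K(1)$ is affinely isomorphic to $\mathrm{COR}(m)$, whose membership problem is NP-complete by a theorem of Pitowsky [Pit91]. Caprara et al. [CFG+26] recently proved strong NP-completeness of the correlation cone under many-one reductions.

These results carry over to a given graph $G$ if one finds a long chain inside it. However, the longest chain may have only $O(\log N/\log n)$ links. This happens for $\ell$ consecutive bundles of $q\ge\ell$ parallel arcs. The resulting bound can therefore be vacuous even when $N$ is as large as $n^{\log n}$. Our reduction handles instances of size $\Omega(\log N)$ on every graph.

Tractable cases of the QSPP have mostly been sought by restricting the costs, see [HS18, CKL+23]. Lower bounds that hold on every class of graphs are known for constraint satisfaction, where the parameter is treewidth [Gro07, Mar10]. Aboulker et al. [AFH+18] studied the analogous question for extended formulations of correlation polytopes of graphs. Kaibel and Walter [KWa15] showed that the number of paths governs the size of *simple* extensions of the ordinary flow polytope, when no inner vertex lies on all paths.

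Our proofs borrow several ideas. Lemma 2.1 is a carry-free counterpart of the path numbering of Ball and Larus [BL96], and it uses heavy paths in the sense of Sleator and Tarjan [ST83]. Lemma 3.2 uses additive secret sharing, the masked sum of Chaum [Cha88], and the idea of checking the views of a multiparty computation against each other [IKOS07]. Broadbent and Grilo [BG19] used witnesses with simulatable marginals to obtain a many-one reduction for a quantum consistency problem.

**Organization and contribution** Section 2 shows that the paths of any DAG, under a suitable integer linear map, cover a Boolean cube of dimension $\lceil\log_9N\rceil$. Section 3 contains the main results. Theorem 3.3 is an unconditional many-one reduction from 3-colourability to membership in $\mathcal K(G)$, for any prescribed $G$. It produces integer matrices with polynomially bounded entries, and in the negative case no path lies even in the column space of the matrix. Theorem 3.5 deduces the dichotomy for all classes of DAGs, under the nonuniform exponential time hypothesis stated there.

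Section 4 needs no complexity assumption. It determines the exact level of convergence of the tensor-based hierarchy of [SBS17], and it bounds the size of all extended formulations. Open questions are collected in Section 5.

## 2 The quadratic shortest path problem

Linear optimization over $\mathcal K(1)$ is the QSPP:
$$\operatorname{qspl}(Q)=\min_{P\in\mathcal P}\mathbf 1_P^TQ\mathbf 1_P .$$
To encode Boolean variables in a prescribed graph, we need linear functions of $\mathbf 1_P$ that can be set to $0$ or $1$ independently. There can be at most $\log_2N$ of them. The next lemma attains this bound up to a constant factor.

**Lemma 2.1.** *Let $N\ge2$ and $m=\lceil\log_9N\rceil$. One can compute in polynomial time a matrix $\Lambda\in\{0,1\}^{m\times n}$ such that*
$$\{0,1\}^m\subseteq\{\Lambda\mathbf 1_P:P\in\mathcal P\}.$$
*Given $\boldsymbol y\in\{0,1\}^m$, a path $P$ with $\Lambda\mathbf 1_P=\boldsymbol y$ can be found in polynomial time.*

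*Proof.* Write $N(v)=N(v,t)$ and $\rho(v)=\lceil\log_9N(v)\rceil$, so that $\rho(v)\le\rho(s)=m$. At each vertex $u\ne t$, choose one outgoing arc whose head maximizes $N(\cdot)$, and call it *heavy*. The other arcs are *light*.

We attach a list $L(u)$ to every vertex. The list $L(t)$ consists of a single dummy item $\bot$. If $(u,u')$ is the heavy arc at $u$, then $L(u)$ is $L(u')$ followed by the light arcs leaving $u$. A light arc with head $v$ has *weight* $N(v)$ and *rank* $\rho(v)$. The item $\bot$ has weight $1$ and rank $0$. An item of rank $k$ thus has weight at most $9^k$.

By induction, the weights in $L(u)$ sum to $N(u)$. If $N(u)\ge2$, each of them is at most $N(u)/2$. This is clear for $\bot$, and a light arc $(w,v)$ in $L(u)$ satisfies $2N(v)\le N(w)\le N(u)$.

The *index* of an item is the number of earlier items of the same rank in the list. It does not depend on the list, because $L(w)$ is a prefix of every list that contains a light arc leaving $w$. The index of $\bot$ is $0$.

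For an integer $0\le y<2^m$, let $\operatorname{bin}(y)\in\{0,1\}^m$ be its vector of binary digits. If a light arc has rank $k$ and index $a$, and $a2^k<2^m$, we take $\operatorname{bin}(a2^k)$ as its column of $\Lambda$. All other columns are zero.

We claim that if $N(u)\ge2$ and $\rho=\rho(u)$, then
$$\text{for some }j\in\{0,\dots,\rho\},\ L(u)\text{ has at least }2^j\text{ items of rank }\rho-j.\tag{1}$$
Otherwise, $L(u)$ has no item of rank $\rho$ and at most one of rank $\rho-1$. Summing the weights and using $N(u)>9^{\rho-1}$ gives the contradiction
$$N(u)\le\frac{N(u)}2+\sum_{j\ge2}(2^j-1)9^{\rho-j}=\frac{N(u)}2+\Big(\frac47-\frac18\Big)9^{\rho-1}<N(u).$$

We now show, in reverse topological order, that for every vertex $u$ and every integer $0\le y<2^{\rho(u)}$ there is a $(u,t)$-path whose columns sum to $\operatorname{bin}(y)$. If $y=0$, follow the heavy arcs. If $y>0$, then $N(u)\ge2$. Take $j$ as in (1), put $k=\rho(u)-j$, and write
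$$y=a2^k+y',\qquad 0\le a<2^j,\quad 0\le y'<2^k .$$
By (1), $L(u)$ contains an item of rank $k$ and index $a$. It is not $\bot$, since $k=a=0$ would give $y=0$. So it is a light arc $(w,v)$ with $\rho(v)=k$. Follow the heavy arcs from $u$ to $w$, take this arc, and continue along the $(v,t)$-path obtained inductively for $y'$. The columns sum to $\operatorname{bin}(a2^k)+\operatorname{bin}(y')=\operatorname{bin}(y)$.

The case $u=s$ proves the inclusion. The recursion has depth at most $n$, so the path is found in polynomial time. □

It follows that the QSPP on any graph contains binary quadratic programming in $\lceil\log_9N\rceil$ variables.

**Proposition 2.2.** *Let $N\geq2$ and $m=\lceil\log_9N\rceil$. Given $G$ and an integer matrix $C\in\mathcal S_m$, one can compute in polynomial time an integer matrix $Q\in\mathcal S_n$ with $\operatorname{qspl}(Q)=\min_{\boldsymbol y\in\{0,1\}^m}\boldsymbol y^TC\boldsymbol y$.*

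*Proof.* Let $\omega=\sum_{i,j}|C_{ij}|$. Placing linear terms on the diagonal, we obtain $Q$ such that
$$\mathbf 1_P^TQ\mathbf 1_P=\boldsymbol y^TC\boldsymbol y+2\omega\sum_iy_i(y_i-1),\qquad\text{where }\boldsymbol y=\Lambda\mathbf 1_P .$$
The vector $\boldsymbol y$ is nonnegative and integral. If its largest entry is $M\ge2$, this cost is at least $-\omega M^2+2\omega M(M-1)\ge0$, which is the cost of $\boldsymbol y=\mathbf 0$. Otherwise $\boldsymbol y$ is binary and the cost is $\boldsymbol y^TC\boldsymbol y$. Every binary vector occurs, by Lemma 2.1. □

## 3 The membership problem

For a class $\mathcal G$ of proper DAGs, we consider the following problem:
$$\mathrm{MEM}(\mathcal G):\ \textit{Given }G\in\mathcal G\textit{ and a rational }X\in\mathcal S_n,\textit{ decide whether }X\in\mathcal K(G).$$
The condition $G\in\mathcal G$ is a promise, so the class is arbitrary.

A many-one reduction to this problem must write down every entry of $X$ without knowing a solution of the instance being reduced. Lemma 2.1 alone does not allow this, because the presence of an arc on the path representing $\boldsymbol y$ may depend on all of $\boldsymbol y$. We therefore cut $G$ into consecutive pieces and store only $O(\log n)$ bits in each. We then randomize the solution so that the joint distribution of any two pieces is known in advance.

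**Lemma 3.1.** *Let $n\ge2$, and let $r\ge1$ be an integer with $n^{2r}\le N$. One can compute in polynomial time vertices $s=v_0,v_1,\dots,v_r=t$ with $N(v_{i-1},v_i)\ge n$ for all $i$.*

*Proof.* Let $u$ be a vertex with $N(u,t)\ge n$. Since $N(u,u)=1<n$, every $(u,t)$-path contains an arc $(w,v)$ with $N(u,w)<n\le N(u,v)$. One such arc lies on at least $N(u,t)/n$ of the $(u,t)$-paths. It lies on exactly $N(u,w)N(v,t)$ of them, so its head satisfies
$$N(u,v)\ge n,\qquad N(v,t)\ge N(u,t)/n^2 .$$
Apply this step $r-1$ times, starting from $s$. The vertices obtained satisfy $N(v_i,t)\ge n^{2(r-i)}\ge n$ for $i\le r-1$, so every step is possible and we can finish with $v_r=t$. □

The randomization is provided by the next lemma, whose proof is in the appendix. From now on, $\Gamma$ is a simple undirected graph without isolated vertices, $h$ is its number of edges, and $\kappa=3^{24}$.

**Lemma 3.2.** *Given $\Gamma$ with $h\ge1$, one can construct in polynomial time a linear system $A\boldsymbol z=\boldsymbol d$ with entries in $\{0,\pm1\}$, and a partition of its variables into $26$ groups $I_p$ of size at most $\kappa h$. For each unordered pair $p\ne q$ there is a probability distribution $\nu_{pq}$ on $\{0,1\}^{I_p\cup I_q}$, and the following hold.*

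*(a) If $\Gamma$ is not 3-colourable, the system has no nonnegative integer solution.*

*(b) If $\Gamma$ is 3-colourable, there is a random binary solution $\boldsymbol z$ whose restriction to $I_p\cup I_q$ has distribution $\nu_{pq}$, for all $p\ne q$.*

*(c) In both cases, the marginal of $\nu_{pq}$ on any $k$ variables can be computed from $\Gamma$ in time $2^{O(k)}h^{O(1)}$. Its probabilities are integer multiples of $3^{-29k}$.*

We are ready to give the reduction. Let $c=1/(104\kappa)$.

**Theorem 3.3.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. The input is any proper DAG $G$ with $N\ge2$ paths, together with a graph $\Gamma$ with $h\le c\log_9N$ edges. The output is a matrix $X\succeq0$ in $\mathcal S_n$, with integer entries in $[0,n^C]$, such that:*

*(i) if $\Gamma$ is 3-colourable, then $X\in\mathcal K(G)$ and $X\neq0$;*

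*(ii) if $\Gamma$ is not 3-colourable, then the column space of $X$ contains no vector $\mathbf 1_P$, and $\|X-Y\|_F\ge1$ for all $Y\in\mathcal K(G)$.*

In case (ii), the only $Y\in\mathcal K(G)$ with $X-Y\succeq0$ is $Y=0$. So either all of $X$ decomposes into paths, or no positive multiple of a path matrix can be split off from it within the semidefinite cone.

*Proof.* We first fix two default outputs. Let $X^+=\mathbf 1_P\mathbf 1_P^T$ for some path $P$. It satisfies the conclusion of (i). Since $N\ge2$, there are two distinct arcs with the same tail. Let $\boldsymbol x$ be the incidence vector of this pair, and let $X^-=\boldsymbol x\boldsymbol x^T$. No path contains both arcs, so $X^-$ satisfies the conclusion of (ii).

If $h\le\log_9n$, there are at most $3^{2h}\le n$ assignments of colours to the vertices of $\Gamma$. We try them all and return $X^+$ or $X^-$. Assume now that $h>\log_9n$. Then $\lambda:=\log_nN>1/c\ge104$.

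*Placing the variables.* Apply Lemma 3.2, and set
$$b=\lceil\log_9n\rceil,\qquad r=26\lceil\kappa h/b\rceil .$$
Split the variables into sets $W_1,\dots,W_r$, possibly empty, so that each set has size at most $b$ and lies within one group. We have $\kappa h/b\le\lambda/104$, and hence
$$r\le\lambda/4+26\le\lambda/2 .$$
So Lemma 3.1 applies. The graphs $G_i=G[v_{i-1},v_i]$ are proper DAGs with at least $n$ paths each. They are arc-disjoint because $G$ is acyclic.

Apply Lemma 2.1 to $G_i$. The resulting matrix has at least $b$ rows. Keep $|W_i|$ of them, index them by $W_i$, and add zero columns for the arcs outside $G_i$. This gives a matrix $\Lambda_i$ and, for each $\boldsymbol y\in\{0,1\}^{W_i}$, the incidence vector $\boldsymbol x_i(\boldsymbol y)\in\{0,1\}^n$ of a $(v_{i-1},v_i)$-path with $\Lambda_i\boldsymbol x_i(\boldsymbol y)=\boldsymbol y$.

Stack the $\Lambda_i$ into one matrix $\Lambda$. For every binary $\boldsymbol z$, the vector
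$$\boldsymbol x(\boldsymbol z)=\sum_{i=1}^r\boldsymbol x_i(\boldsymbol z_{W_i})$$
is the incidence vector of a path of $G$, and $\Lambda\boldsymbol x(\boldsymbol z)=\boldsymbol z$. Define $B=A\Lambda-\boldsymbol d\boldsymbol\alpha^T$, so that
$$B\mathbf 1_P=A(\Lambda\mathbf 1_P)-\boldsymbol d\qquad\text{for all }P\in\mathcal P.\tag{2}$$

*The matrix.* For each unordered pair $\{i,j\}$, with $i=j$ allowed, choose $p\ne q$ such that $W_i\cup W_j\subseteq I_p\cup I_q$. Let $\mathbb E_{ij}$ denote expectation under this $\nu_{pq}$, and put
$$X_0=\sum_{i,j=1}^r\mathbb E_{ij}\big[\boldsymbol x_i(\boldsymbol z_{W_i})\,\boldsymbol x_j(\boldsymbol z_{W_j})^T\big].\tag{3}$$
Each expectation involves at most $2b=O(\log n)$ variables. By Lemma 3.2(c), $X_0$ is computable in polynomial time, and $3^{58b}X_0$ is integral. The matrix $X_0$ is symmetric. Its entries lie in $[0,1]$, because the terms of (3) have disjoint supports. Moreover, $\boldsymbol\alpha^T\boldsymbol x_i(\cdot)$ equals $1$ for $i=1$ and $0$ otherwise, so $\boldsymbol\alpha^TX_0\boldsymbol\alpha=1$.

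The algorithm now tests whether
$$X_0\succeq0\quad\text{and}\quad BX_0=0.\tag{4}$$
If the test fails, it returns $X^-$. Otherwise it forms the integer matrix $Q=B^TB-\boldsymbol\alpha\boldsymbol\alpha^T$, which satisfies $\langle Q,X_0\rangle=-1$, and returns
$$X=3^{58b}\,\omega\,X_0,\qquad\text{where }\omega=\sum_{e,e'}|Q_{ee'}|\ge\|Q\|_F>0 .$$
We have $3^{58b}\le3^{58}n^{29}$. Since $h\le n$, the dimensions and entries of $B$ are polynomially bounded in $n$, and so is $\omega$. As $n\ge2$, the entries of $X$ are integers in $[0,n^C]$ for an absolute constant $C$.

*Proof of (i).* Let $\boldsymbol z$ be the random solution of Lemma 3.2(b). Every expectation in (3) can be taken with respect to this one random vector. Hence
$$X_0=\mathbb E\big[\boldsymbol x(\boldsymbol z)\boldsymbol x(\boldsymbol z)^T\big]\in\mathcal K(1).$$
By (2), $B\boldsymbol x(\boldsymbol z)=A\boldsymbol z-\boldsymbol d=\mathbf 0$. So the test (4) succeeds, and the output is a positive multiple of $X_0$.

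*Proof of (ii).* We may assume that the test succeeds. For every path $P$ of $G$, whether or not it visits the $v_i$, the vector $\Lambda\mathbf 1_P$ is nonnegative and integral. By (2) and Lemma 3.2(a), $B\mathbf 1_P$ is a nonzero integer vector. The column space of $X$ lies in $\ker B$, so it does not contain $\mathbf 1_P$.

Furthermore, $\mathbf 1_P^TQ\mathbf 1_P=\|B\mathbf 1_P\|^2-1\ge0$. Thus every $Y\in\mathcal K$ satisfies $\langle Q,Y\rangle\ge0$, and
$$\|Q\|_F\,\|Y-X\|_F\ge\langle Q,Y-X\rangle\ge3^{58b}\omega\ge\|Q\|_F .$$
This proves (ii). □

The first consequences concern classes whose members can be constructed. We use the exponential time hypothesis (ETH) through its standard consequence that 3-colourability cannot be decided in time $2^{o(h)}$ [IPZ01].

**Corollary 3.4.** *Suppose that, given $j$, one can construct in time $\tau(j)$ a graph of $\mathcal G$ with at least $2^j$ paths.*

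*(a) If $\tau(j)=j^{O(1)}$, then $\mathrm{MEM}(\mathcal G)$ is NP-hard under many-one reductions, even for integer matrices with polynomially bounded entries.*

*(b) If $\tau(j)=2^{o(j)}$ and ETH holds, then $\mathrm{MEM}(\mathcal G)$ has no polynomial-time algorithm.*

*Proof.* Given $\Gamma$, construct the graph for $j=\lceil(h/c)\log_29\rceil=O(h)$ and apply Theorem 3.3. This takes time polynomial in $\tau(j)$. □

An arbitrary class may contain graphs that are difficult to find, so we supply the graph as advice. This calls for the circuit version of the hypothesis.

> **Nonuniform ETH.** There is $\delta>0$ such that, for all sufficiently large $h$, every Boolean circuit deciding 3-colourability of graphs with at most $h$ edges has size at least $2^{\delta h}$.

By the sparsification lemma [IPZ01], this follows from the same assumption for 3-SAT, measured in the number of variables.

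**Theorem 3.5.** *Assume nonuniform ETH. There is a constant $\eta>0$ such that the following are equivalent for every class $\mathcal G$ of proper DAGs, where $L$ denotes the input length:*

*(a) $\mathrm{MEM}(\mathcal G)$ can be solved in time $L^{O(1)}$;*

*(b) $\mathrm{MEM}(\mathcal G)$ can be solved in time $N^{\eta}L^{O(1)}$;*

*(c) there is a constant $k$ such that $N\le n^k$ for all $G\in\mathcal G$.*

*Proof.* Under (c), we enumerate the paths and test the feasibility of $X=\sum_Pf_P\mathbf 1_P\mathbf 1_P^T$, $\boldsymbol f\ge\mathbf 0$, by linear programming. This gives (a), and (a) implies (b).

Let $\eta=\delta c/(4\log_29)$ and assume (b). Fix $G\in\mathcal G$ with $N\ge2$, and let $h=\lfloor c\log_9N\rfloor$. Theorem 3.3, followed by the assumed algorithm, decides 3-colourability of graphs with at most $h$ edges in time $N^\eta n^{O(1)}$. A Turing machine running for $T$ steps can be simulated by a circuit of size $O(T^2)$. Hardwiring $G$ therefore gives a circuit of size at most $N^{2\eta}n^a$, with $a$ independent of $G$. If $N$ exceeds a suitable constant, the hypothesis yields
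$$2^{-\delta}N^{4\eta}\le2^{\delta h}\le N^{2\eta}n^a .$$
Hence $N\le n^{O(1)}$ for these graphs. Graphs with boundedly many paths also satisfy such a bound, because $N\ge2$ implies $n\ge2$. □

Path enumeration always decides membership in time $(NL)^{O(1)}$. Under the hypothesis, it is therefore optimal up to a polynomial on every class.

The same proof gives the same dichotomy for the QSPP. One applies Proposition 2.2 to $\|A\boldsymbol z-\boldsymbol d\|^2-\|\boldsymbol d\|^2$, which is a quadratic function of at most $26\kappa h\le\log_9N$ binary variables.

Some exponential lower bound has to be assumed in Theorem 3.5. Suppose that membership in $\mathrm{COR}(m)$ could be decided in time $2^{g(m)}L^{O(1)}$ with $g(m)=o(m)$. Append a path of $2^{\lceil g(m)\rceil}$ arcs to the chain of $m$ pairs of parallel arcs. The resulting class satisfies (a) but not (c).

## 4 Approximation hierarchies and extended formulations

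### 4.1 The exact level of the tensor-based hierarchy

We recall the hierarchy of [SBS17, Section 4.1], adding a coordinate $T_\emptyset$ for the value of the flow. For $k\ge1$, let $\mathcal T_k(G)$ be the set of families $T=(T_J)_{J\subseteq E,\,|J|\le k}$ such that
$$(T_{J\cup\{e\}})_{e\in E}\text{ is a nonnegative }(s,t)\text{-flow of value }T_J,\qquad\text{whenever }|J|\le k-1 .$$
For $k\ge2$, let $\mathcal K_k$ be the set of matrices $(T_{\{e,e'\}})_{e,e'\in E}$ with $T\in\mathcal T_k(G)$. Then $\mathcal K\subseteq\mathcal K_k$, and [SBS17, Proposition 4.1] gives equality once $k$ reaches the length of a longest path.

The exact threshold is the following parameter:
$$\beta(G)=\max\{r:\text{ there are vertices }u_0,\dots,u_r\text{ with }N(u_{i-1},u_i)\ge2\text{ for }i=1,\dots,r\}.$$
It can be computed by dynamic programming. It is at most the length of a longest path, and also at most $\log_2N$.

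**Theorem 4.1.** *For every proper DAG and every $k\ge2$, we have $\mathcal K_k=\mathcal K$ if and only if $k\ge\beta(G)$.*

*Proof.* Suppose first that $\beta(G)\ge k+1$. Choose $s=u_0,\dots,u_{k+1}=t$ and two distinct $(u_{i-1},u_i)$-paths $R_i,R_i'$ for each $i$. Let $P_0$ be the concatenation of the $R_i$, and obtain $P_i$ from $P_0$ by replacing $R_i$ with $R'_i$. Writing $[\cdot]$ for the indicator of a condition, set
$$T_J=\sum_{i=1}^{k+1}[J\subseteq P_i]-[J\subseteq P_0],\qquad|J|\le k .$$
The flow equations hold by linearity. A set $J\subseteq P_0$ with $|J|\le k$ misses some $R_i$ and so lies in $P_i$. Hence $T\ge0$, and
$$X=\sum_{i=1}^{k+1}\mathbf 1_{P_i}\mathbf 1_{P_i}^T-\mathbf 1_{P_0}\mathbf 1_{P_0}^T\in\mathcal K_k .$$
Pick one arc from each $R_i'\setminus R_i$, and let $\boldsymbol a$ be the incidence vector of these arcs. The linear form $Y\mapsto(\boldsymbol a-\boldsymbol\alpha)^TY(\boldsymbol a-2\boldsymbol\alpha)$ takes the value $(\boldsymbol a^T\mathbf 1_P-1)(\boldsymbol a^T\mathbf 1_P-2)\ge0$ at each generator of $\mathcal K$. Its value at $X$ is $-2$, so $X\notin\mathcal K$.

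For the converse, we prove by induction on $k\ge1$ that if $\beta(G)\le k$, then every $T\in\mathcal T_k(G)$ has the form
$$T_J=\sum_{P\supseteq J}f_P\quad(|J|\le k),\qquad\text{with }\boldsymbol f\ge\mathbf 0.\tag{5}$$
For $k=1$ this is flow decomposition. If $N=1$, all the $T_J$ are equal and (5) is clear. Let $k\ge2$ and $N\ge2$.

As observed in [SBS17], $T_J=0$ if no path contains $J$. Indeed, such a set has two arcs $e,e'$ that lie on no common path. The flow associated with $J\setminus\{e'\}$ sends its whole value through $e$, and therefore vanishes on $e'$.

Let $S=\{w:N(s,w)=1\}$, and let $F$ be the set of arcs leaving $S$. No arc enters $S$, and $t\notin S$, so every path contains exactly one arc of $F$. The arcs inside $S$ form a tree.

For $e=(w,v)\in F$, let $G_e$ be the union of the paths through $e$. It consists of the unique $(s,w)$-path, the arc $e$, and $G[v,t]$. A sequence attaining $\beta(G_e)$ can be taken inside $G[v,t]$. Since $N(s,v)\ge2$ in $G$, we may prepend $s$ to it. Thus $\beta(G_e)\le k-1$.

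By the vanishing property above, the family $(T_{J\cup\{e\}})_J$, with $J$ ranging over the sets of at most $k-1$ arcs of $G_e$, belongs to $\mathcal T_{k-1}(G_e)$. Induction gives weights $f_P\ge0$ for the paths through $e$. Doing this for all $e\in F$ defines $\boldsymbol f$ on $\mathcal P$. Put
$$D_J=T_J-\sum_{P\supseteq J}f_P .$$
Then $D_J=0$ if $J$ lies on no path, and also if $J$ meets $F$. The value of a flow is its total on $F$, so for $|J|<k$ we get $D_J=\sum_{e\in F}D_{J\cup\{e\}}=0$.

Consequently, for $|J'|=k-1$, the vector $\boldsymbol x^{J'}=(D_{J'\cup\{e\}})_{e\in E}$ is a signed circulation. It vanishes on $J'$ and on $F$. Its restriction to the tree on $S$ is then a circulation, and so is zero. In particular, if $D_J\ne0$, no arc of $J$ has its tail in $S$.

Suppose that $D_J\ne0$ for some $J$. Then $J$ consists of $k$ arcs $e_1,\dots,e_k$, in this order along a path. For $i=k,k-1,\dots,1$, we modify $e_i$ as follows.

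The arcs of $J'=J\setminus\{e_i\}$ leave $k$ gaps $G[a,a']$: one before the first arc, one between each two consecutive arcs, and one after the last. These gaps are vertex-disjoint, since they occupy disjoint intervals of a topological order. They contain the support of $\boldsymbol x^{J'}$. Hence the restriction of $\boldsymbol x^{J'}$ to the gap $G[a,a']$ containing $e_i$ is a circulation, and it is nonzero on $e_i$.

Let $u_i$ be the topologically first vertex incident with the support of this restriction. No arc of the support enters $u_i$, so at least two leave it. This gives $N(u_i,a')\ge2$, where $a'$ is the tail of $e_{i+1}$, or $t$ if $i=k$. Replace $e_i$ by one of these two arcs. The condition $D_J\neq0$ and the order of the arcs are preserved.

At the end, $u_i$ is the tail of $e_i$ for every $i$, and $u_1\notin S$. The sequence $s,u_1,\dots,u_k,t$ shows that $\beta(G)\ge k+1$, a contradiction. So $D=0$, which proves (5). Taking $|J|\le2$ in (5) gives $\mathcal K_k\subseteq\mathcal K$. □

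For the directed grid on $\ell\times\ell$ vertices, $\beta=\ell-1$, which is half the length of a path. This agrees with the experiments in [SBS17, Table 2], where $\mathcal K_2$ first fails to be exact at $\ell=4$ and $\mathcal K_3$ at $\ell=5$.

### 4.2 The size of extended formulations

The *extension complexity* $\operatorname{xc}$ of a polytope is the least number of facets of a polytope that maps affinely onto it. It does not increase when one passes to a face or to an affine image. Kaibel and Weltge [KWe15] proved that $\operatorname{xc}(\mathrm{COR}(m))\ge(3/2)^m$.

**Theorem 4.2.** *For every proper DAG with $N\ge2$, some face of $\mathcal K(1)$ maps linearly onto $\mathrm{COR}(\lceil\log_9N\rceil)$. Consequently,*
$$N^{0.18}\le\operatorname{xc}(\mathcal K(1))\le N .$$

*Proof.* Take $m$ and $\Lambda$ from Lemma 2.1, and consider the linear form
$$X\mapsto\operatorname{trace}(\Lambda X\Lambda^T)-\mathbf 1^T\Lambda\operatorname{diag}X .$$
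At $\mathbf 1_P\mathbf 1_P^T$ it equals $\sum_iy_i(y_i-1)$, where $\boldsymbol y=\Lambda\mathbf 1_P$. This is nonnegative, and it is zero exactly when $\boldsymbol y$ is binary. The form therefore defines a face of $\mathcal K(1)$. By Lemma 2.1, the map $X\mapsto\Lambda X\Lambda^T$ sends this face onto $\mathrm{COR}(m)$.

The lower bound follows because $\log_9(3/2)>0.18$. The upper bound holds because $\mathcal K(1)$ is an image of a simplex with $N$ vertices. □

Lower bounds for semidefinite formulations transfer through the same face. The bound $2^{\Omega(m^{2/13})}$ for $\mathrm{COR}(m)$ [LRS15] gives $2^{\Omega((\log N)^{2/13})}$ for every $G$. Any bound of the form $2^{\Omega(m)}$ gives $N^{\Omega(1)}$; see [KL26] for recent work on exponential semidefinite lower bounds.

## 5 Perspectives

Under nonuniform ETH, the number of paths determines the complexity of membership up to a polynomial. The constants $c$ and $\eta$ are very small, and we have not tried to optimize them. The true exponent remains open, as does the smallest base that can replace $9$ in Lemma 2.1.

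For graphs with cycles, [SBS17, Section 5] defines a cone generated by both paths and cycles. The cone of each proper acyclic subgraph is a face of it, so our lower bounds apply to these subgraphs. This does not settle the cyclic case, because a digraph can have superpolynomially more simple paths than any of its acyclic subgraphs. We do not know whether the number of generators still governs the membership problem there.

## References

[AFH+18] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. arXiv:1806.00541, 2018.

[BG19] A. Broadbent and A.B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. arXiv:1911.07782, 2019.

[BL96] T. Ball and J.R. Larus. Efficient path profiling. In *Proceedings of MICRO-29*, pages 46–57, 1996.

[CFG+26] A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some decision problems over correlation polyhedra. arXiv:2605.02896, 2026.

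[Cha88] D. Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. *Journal of Cryptology*, 1:65–75, 1988.

[CKL+23] E. Çela, B. Klinz, S. Lendl, G.J. Woeginger, and L. Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. arXiv:2303.00569, 2023.

[Gro07] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[HS18] H. Hu and R. Sotirov. Special cases of the quadratic shortest path problem. *Journal of Combinatorial Optimization*, 35(3):754–777, 2018.

[IKOS07] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. In *Proceedings of STOC*, pages 21–30, 2007.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

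[KL26] P.K. Kothari and A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[KWa15] V. Kaibel and M. Walter. Simple extensions of polytopes. *Mathematical Programming*, 154, 2015. arXiv:1311.3470.

[KWe15] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.

[LRS15] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.

[Mar10] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[Pit91] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

[RCH+18] B. Rostami, A. Chassein, M. Hopf, D. Frey, C. Buchheim, F. Malucelli, and M. Goerigk. The quadratic shortest path problem: complexity, approximability, and solution methods. *European Journal of Operational Research*, 268(2):473–485, 2018.

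[SBS17] G. Sagnol, M. Blanco, and T. Sauvage. The cone of flow matrices: approximation hierarchies and applications. ZIB Report 17-32, 2017. Journal version in *Networks*, 72(1):128–150, 2018. Statement numbers refer to the report.

[ST83] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

## A Proof of Lemma 3.2

*Proof.* Orient the edges of $\Gamma$ arbitrarily and identify the colours with $\mathbb F_3$. A colouring $(w_u)$ is proper if and only if $(w_u-w_v)^2=1$ for every edge $uv$.

*A system over $\mathbb F_3$.* Fix a bijection $p\mapsto(i(p),j(p))$ from $\mathbb Z_{25}$ to $\{1,\dots,5\}^2$. For each vertex $u$, introduce five unknowns $w_u^1,\dots,w_u^5$, called *shares*. For each edge $g$ and each $p\in\mathbb Z_{25}$, introduce a *mask* $\mu_{g,p}$ and a *message* $\sigma_{g,p}$. For each edge $g=uv$, impose
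$$\sigma_{g,p}=\big(w_u^{i(p)}-w_v^{i(p)}\big)\big(w_u^{j(p)}-w_v^{j(p)}\big)+\mu_{g,p}-\mu_{g,p+1}\qquad(p\in\mathbb Z_{25}),\tag{6}$$
$$\sum_{p\in\mathbb Z_{25}}\sigma_{g,p}=1.\tag{7}$$
Put $w_u=\sum_iw_u^i$. The masks cancel when (6) is summed over $p$, which gives $\sum_p\sigma_{g,p}=(w_u-w_v)^2$. So the system (6)–(7) is solvable if and only if $\Gamma$ is 3-colourable.

We divide the equations into $26$ groups of $h$ equations. Group $p\in\mathbb Z_{25}$ consists of the equations (6) with index $p$, and group $*$ consists of the equations (7).

*The linear system.* For each equation $\varphi$, and each assignment $\theta$ of its unknowns that satisfies it, introduce a variable $z_{\varphi,\theta}$. Let $I_p$ be the set of variables of the equations in group $p$. An equation has at most $3^{24}$ satisfying assignments, so $|I_p|\le\kappa h$.

The system $A\boldsymbol z=\boldsymbol d$ has two kinds of rows. For every $\varphi$ it requires $\sum_\theta z_{\varphi,\theta}=1$. For all distinct $\varphi,\varphi'$ with a common unknown $\xi$, and all $a\in\mathbb F_3$, it requires
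$$\sum_{\theta:\,\theta(\xi)=a}z_{\varphi,\theta}=\sum_{\theta':\,\theta'(\xi)=a}z_{\varphi',\theta'} .$$
A nonnegative integer solution selects exactly one satisfying assignment for each equation, and these assignments agree on common unknowns. It therefore gives a solution of (6)–(7), which proves (a).

Conversely, a solution of (6)–(7) gives a binary solution $\boldsymbol z$. The restriction of $\boldsymbol z$ to $I_p$ depends only on the unknowns that occur in group $p$.

*The distributions $\nu_{pq}$.* We generate values for the unknowns of two groups, without using any colouring.

1. For two groups $p,q\in\mathbb Z_{25}$, choose the shares and masks occurring in them independently and uniformly. Define the messages $\sigma_{g,p}$ and $\sigma_{g,q}$ by (6).

2. For a group $p\in\mathbb Z_{25}$ and the group $*$, choose independently and uniformly the shares and masks occurring in group $p$, as well as the messages $\sigma_{g,p+1},\dots,\sigma_{g,p+23}$ for every edge $g$. Define $\sigma_{g,p}$ by (6), and then $\sigma_{g,p+24}$ by (7).

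In both cases the equations of the two groups are satisfied. We let $\nu_{pq}$ be the induced distribution of their binary variables.

The unknowns attached to one edge are determined by at most $8+4=12$ of the uniform choices in case 1, and by at most $4+2+23=29$ of them in case 2. The marginal on $k$ binary variables is thus obtained by enumerating the values of at most $29k$ independent uniform elements of $\mathbb F_3$. This proves (c).

*Proof of (b).* Fix a proper colouring $(w_u)$. Independently for each vertex, choose its five shares uniformly subject to having sum $w_u$. Choose all masks independently and uniformly, and define the messages by (6). This is a random solution of (6)–(7), and we let $\boldsymbol z$ be the corresponding binary vector.

Two groups $p,q\in\mathbb Z_{25}$ involve at most four shares of each vertex. These shares are independent and uniform, so the distribution agrees with case 1.

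Now take the groups $p$ and $*$. The shares and masks of group $p$ are again independent and uniform. Condition on all shares, and on $\mu_{g,p}$ and $\mu_{g,p+1}$ for all $g$. For each edge $g$, the equations (6) define a triangular bijection
$$(\mu_{g,p+2},\dots,\mu_{g,p+24})\longmapsto(\sigma_{g,p+1},\dots,\sigma_{g,p+23})$$
of $\mathbb F_3^{23}$. These messages are therefore conditionally uniform, and independent across edges. The two remaining messages of each edge are determined by (6) and (7). So the distribution agrees with case 2, which proves (b). □
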